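# A Short Proof of the HIVE Error Bounds in Multivariate Response Regression with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unobserved variables that are correlated with the predictors bias the estimates in a multivariate response regression. Bing, Ning and Xu proposed the HIVE estimator for the identifiable part $\Theta^*$ of the coefficient matrix, and bounded its error for all finite dimensions and sample sizes. We give a short, self-contained proof of this result. Both penalized steps of HIVE are treated by one deterministic inequality, which involves only the residual of the fit and controls prediction and estimation errors together. The stochastic terms are all derived from one Gaussian integral. The constants are explicit, a logarithmic factor in the number of responses is replaced by a free confidence parameter, and no upper bound on the number of responses is needed. The argument also gives the prediction bound for the first step and the bound for principal components under heteroscedastic errors.

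## 1. Introduction

When many responses are measured on the same units, they often share causes that were not recorded. Bing, Ning and Xu [3] study this situation through the model

$$
Y=\Psi^{*T}X+B^{*T}Z+E .
$$

Here $Y\in\mathbb R^m$ and $X\in\mathbb R^p$ are observed, $Z\in\mathbb R^K$ is hidden, and the error $E$ is independent of $(X,Z)$. All variables are centered, $1\le K<m$, the matrix $B^*$ has rank $K$, and $\Psi^*$ has at most $s_*\ge1$ nonzero rows.

Write $Z=A^{*T}X+W$, where $A^{*T}X$ is the best linear predictor of $Z$. As in [3], the covariance matrix $\Sigma_W$ of $W$ is nonsingular. Stacking $n$ independent observations gives

$$
\mathbf Y=\mathbf XF^*+\boldsymbol\varepsilon,\qquad F^*=\Psi^*+A^*B^*,\qquad \boldsymbol\varepsilon=\mathbf WB^*+\mathbf E. \tag{1.1}
$$

Let $\Pi$ be the orthogonal projection onto the row space of $B^*$. The target is $\Theta^*=\Psi^*(I_m-\Pi)$, which also has at most $s_*$ nonzero rows.

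The HIVE algorithm estimates $F^*$, then $\Pi$, and finally $\Theta^*$. The main result of [3] is a non-asymptotic bound for the final estimator, stated in two parts. Their Theorem 6 bounds the error for $\Theta^*$ in terms of the error for $\Pi$, and their Theorem 7 bounds the error for $\Pi$. The proof of the second part uses their Theorem 4, on the prediction error of the first step. We prove all three.

### 1.1. Our contributions

**A shorter proof.** The argument in [3] uses thirteen lemmas. It also imports a variant of the Davis–Kahan theorem, a tail bound for quadratic forms, a bound for sample covariance matrices in operator norm, and a Bernstein-type inequality. The two penalized steps are analyzed separately. For each, one case distinction gives a prediction bound, and a second converts it into an estimation bound.

Our proof has three lemmas, all proved in full. Lemma 1 replaces the four case distinctions. We keep the bias inside a square and write the restricted eigenvalue condition as an inequality valid for every matrix. We therefore never need to compare the error with the bias or show that it lies in a cone. The lemma requires only a formula for the residual, so it applies to the first step without profiling the objective. Theorems 6 and 7 of [3] then follow without the design impact factor or the prediction theorem.

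**Statistical guarantees.** Theorems 1, 2 and 3 below imply Theorems 4, 6 and 7 of [3], for the same estimators and tuning parameters. Their constants are explicit, and the condition $m\le e^n$ is not needed. Remarks 1–3 give the comparison. They also record a misprint and an implicit condition in the original statements.

### 1.2. Related literature

The first step of HIVE is a multivariate form of the lava estimator of Chernozhukov, Hansen and Liao [6]. The residual formula (B.1) and the design impact factor come from that paper. Later work treats entrywise inference [2] and generalized linear models [9], using different estimators. We know of no proof of the HIVE bounds other than the one in [3].

Our tools have known origins. Sharp oracle inequalities were derived from first-order optimality conditions by Koltchinskii, Lounici and Tsybakov [8]. Versions that also control the estimation error are due to van de Geer [11] and to Stucky and van de Geer [10], and these are the closest predecessors of Lemma 1. The proof in [10] separates two cases in order to place the error in a cone. Inequality (A.3) takes the place of that step.

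Lemma 2 and its proof by Gaussian linearization are a matrix form of a result of Hsu, Kakade and Zhang [7]. Frobenius bounds like Lemma 3 appear in Bunea and Xiao [4], and sharper ones in Chen and Sanz-Alonso [5]. The variational treatment of eigenspaces in (B.8) is due to Vu and Lei [13], and the net argument in Appendix B.3 is standard [12]. Our contribution is the reduction of the analysis of HIVE to these few steps.

### 1.3. Outline

Section 2 recalls the estimator. Section 3 states the bounds and compares them with [3], and Section 4 allows unequal error variances. Appendix A contains the deterministic lemma, Appendix B the main proofs, and Appendix C the two probabilistic lemmas.

### 1.4. Notation

For a matrix $N$, we denote its $j$th column by $N_j$, its $j$th row by $N_{j\cdot}$, and its rows in a set $S$ by $N_{S\cdot}$. We use $\|N\|_{1,2}=\sum_j\|N_{j\cdot}\|_2$, the Frobenius norm $\|N\|_F$, the operator norm $\|N\|_{op}$, and $\langle N,N'\rangle=\operatorname{tr}(N^TN')$. For positive semidefinite $Q$, put $\|N\|_Q^2=\langle N,QN\rangle$.

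The nonzero eigenvalues of $\widehat\Sigma=\mathbf X^T\mathbf X/n$ are $\sigma_1\ge\dots\ge\sigma_q$. Those of $B^{*T}\Sigma_WB^*$ are $\Lambda_1\ge\dots\ge\Lambda_K$. Lowercase letters denote the normalized matrices

$$
x=\mathbf X/\sqrt n,\qquad y=\mathbf Y/\sqrt n,\qquad e=\boldsymbol\varepsilon/\sqrt n .
$$

## 2. Estimation under homoscedastic noise

Given $K$ and tuning parameters $\lambda_1,\lambda_2,\lambda_3$, the procedure of [3] is as follows. Any minimizers and any choice of leading eigenvectors may be used.

**Algorithm 1 (HIVE).**

1. Set $\widehat F=\widehat\Psi+\widehat L$, where
$$
(\widehat\Psi,\widehat L)\in\arg\min_{\Psi,L}\ \|y-x(\Psi+L)\|_F^2+\lambda_1\|\Psi\|_{1,2}+\lambda_2\|L\|_F^2. \tag{2.1}
$$
2. Let $\widehat\Pi$ be the orthogonal projection onto $K$ leading eigenvectors of $\widehat\Sigma_\varepsilon=(y-x\widehat F)^T(y-x\widehat F)$.
3. Output
$$
\widetilde\Theta\in\arg\min_\Theta\ \|y(I_m-\widehat\Pi)-x\Theta\|_F^2+\lambda_3\|\Theta\|_{1,2}. \tag{2.2}
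$$

We allow any $\lambda_2\ge0$ for which the matrices

$$
P=x(\widehat\Sigma+\lambda_2I_p)^{-1}x^T,\qquad Q=I_n-P
$$

are defined. Both are symmetric, with eigenvalues in $[0,1]$. On the column space of $x$, the eigenvalues of $Q$ are $\rho_k=\lambda_2/(\sigma_k+\lambda_2)$, so $\rho_1\le\dots\le\rho_q\le\|Q\|_{op}$.

## 3. Statistical guarantees

We work in the setting of [3, Section 3]. The design $\mathbf X\neq0$ is fixed, and the errors satisfy the following condition.

**Assumption 1.** The matrices $\mathbf W$ and $\mathbf E$ are independent, each has i.i.d. rows, and the entries of $\mathbf E$ are independent. There are constants $\gamma_w,\gamma_e>0$ such that, for all $u\in\mathbb R^K$ and $v\in\mathbb R$,

$$
\mathbb E\exp\langle u,\mathbf W_{i\cdot}\rangle\le\exp(\gamma_w^2u^T\Sigma_Wu/2),\qquad \mathbb E\exp(v\mathbf E_{ij})\le\exp(\gamma_e^2v^2/2).
$$

Define

$$
\Gamma_\varepsilon=\gamma_w^2B^{*T}\Sigma_WB^*+\gamma_e^2I_m,\qquad V=\operatorname{tr}\Gamma_\varepsilon,\qquad r_e=V/\|\Gamma_\varepsilon\|_{op}.
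$$

Fix $\epsilon,\epsilon'\in(0,1)$. Throughout, we use the tuning levels of [3]:

$$
\lambda_1=4\max_j\|Qx_j\|_2\left(1+\sqrt{\frac{2\log(p/\epsilon')}{r_e}}\right)\sqrt{\frac Vn},\qquad
\bar\lambda_3=4\gamma_e\max_j\|x_j\|_2\,\frac{\sqrt m+\sqrt{2\log(p/\epsilon)}}{\sqrt n}. \tag{3.1}
$$

Infima over $(\Psi_0,L_0)$ range over all decompositions $\Psi_0+L_0=F^*$. We write $s_0$ for the number of nonzero rows of $\Psi_0$.

### 3.1. Statistical guarantees of estimating $\mathbf XF^*$

For a given $\Psi_0$, let $g(\Delta)=\|\Psi_0\|_{1,2}-\|\Psi_0+\Delta\|_{1,2}+\frac12\|\Delta\|_{1,2}$. The design impact factor is

$$
\kappa_1(\Psi_0)=\inf\left\{\frac{\|x\Delta\|_Q}{g(\Delta)}:\ g(\Delta)>0,\ \|x\Delta\|_Q^2\le2\lambda_1g(\Delta)\right\}. \tag{3.2}
$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\epsilon-\epsilon'$,*

$$
\frac1n\|\mathbf X\widehat F-\mathbf XF^*\|_F^2\le\inf_{(\Psi_0,L_0)}\Big[2\,\mathrm{Rem}_1+2\rho_q\,\mathrm{Rem}_2(L_0)+\tfrac12\rho_q\,\mathrm{Rem}_3(\Psi_0)\Big],
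$$

*where*

$$
\begin{aligned}
\mathrm{Rem}_1&=\Big(\|P\|_F+\|P\|_{op}\sqrt{2\log(1/\epsilon)}\Big)^2\,V/n,\\
\mathrm{Rem}_2(L_0)&=\lambda_2\operatorname{tr}\big[L_0^T\widehat\Sigma(\widehat\Sigma+\lambda_2I_p)^{-1}L_0\big],\\
\mathrm{Rem}_3(\Psi_0)&=\lambda_1^2/\kappa_1^2(\Psi_0).
\end{aligned}
$$

*When $\lambda_2=0$, the last two terms are read as zero.*

**Remark 1 (Comparison with Theorem 4 of [3]).** The original coefficients are $4$, $36\|Q\|_{op}$ and $8\|Q\|_{op}$, and the original $\mathrm{Rem}_1$ contains $\log(m/\epsilon)$. Our bound is therefore at most half of theirs. The square in the constraint of (3.2) is missing from the displayed definition in [3], but it is present where their proof uses that definition.

Their theorem also contains an intermediate bound. In their proof, it is the infimum over decompositions of

$$
2\|P(y-x\Psi_0)-xL_0\|_F^2+2\|Qx(\widehat\Psi-\Psi_0)\|_F^2 .
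$$

By (B.1), the two matrices sum to $x(\widehat F-F^*)$, so this infimum is at least the loss. Taking $\Psi_0=\widehat\Psi$ shows that it is at most twice the loss. Theorem 1 thus gives both of their inequalities.

### 3.2. Statistical guarantees of estimating $\Theta^*$

Let $\kappa(s,4)$ be the row-wise version of the restricted eigenvalue of [1]. It is the largest $\kappa$ such that

$$
\|x\Delta\|_F\ge\kappa\|\Delta_{S\cdot}\|_F\quad\text{whenever } |S|\le s\text{ and }\|\Delta_{S^c\cdot}\|_{1,2}\le4\|\Delta_{S\cdot}\|_{1,2}, \tag{3.3}
$$

with $\kappa(0,4)=\infty$. Put

$$
G=\|xF^*\|_{op}+5\gamma_w\sqrt{\Lambda_1}\,\big(1+\sqrt{K/n}\big).
$$

The first part of the main result permits a general matrix $\Pi'$ in place of $\widehat\Pi$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\kappa(s_*,4)>0$. With probability at least $1-\epsilon-\exp(-n-K)$, the following holds simultaneously for all $\lambda_3\ge\bar\lambda_3$ and all $\Pi'$ with $\|I_m-\Pi'\|_{op}\le11/10$. Every solution of (2.2), with $\Pi'$ in place of $\widehat\Pi$, satisfies*

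$$
\|\widetilde\Theta-\Theta^*\|_{1,2}\le20\left(\frac{\lambda_3s_*}{\kappa^2(s_*,4)}+\frac{G^2\|\Pi'-\Pi\|_F^2}{\lambda_3}\right). \tag{3.4}
$$

**Remark 2 (Comparison with Theorem 6 of [3]).** On the event $\|\Pi'-\Pi\|_F\lesssim\xi_n$, inequality (3.4) gives the original bound,

$$
\|\widetilde\Theta-\Theta^*\|_{1,2}\lesssim\max\Big\{\lambda_3,\frac{\widetilde\lambda_3^2}{\lambda_3}\Big\}\frac{s_*}{\kappa^2(s_*,4)},\qquad
\widetilde\lambda_3=\Big\{\|xF^*\|_{op}+\sqrt{\Lambda_1}\big(1+\sqrt{K/n}\big)\Big\}\frac{\kappa(s_*,4)}{\sqrt{s_*}}\,\xi_n .
$$

The norm condition holds for every orthogonal projection, and also for every matrix with $\|\Pi'-\Pi\|_{op}\le1/10$. The proof in [3] uses $\|I_m-\Pi'\|_{op}\le1$ implicitly when it bounds the projected noise.

Some such condition is necessary. Let $\mathbf X$ be a single column of ones, let $\Psi^*=0$ and $A^*=0$, and let $\mathbf E$ be standard Gaussian. Take $\lambda_3=\bar\lambda_3$, $\Pi'=-aI_m$ and $\Lambda_1=a^{-2}$. As $a\to\infty$, the right side of (3.4) stays bounded. However, $\|\widetilde\Theta\|_{1,2}=((1+a)\|\bar Y\|_2-\lambda_3/2)_+$ diverges in probability, where $\bar Y$ is the sample mean of the responses.

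The second part bounds the error of $\widehat\Pi$. Define

$$
R(\Psi_0,L_0)=\frac{\lambda_2\sigma_1}{\lambda_2+\sigma_1}\|L_0\|_F^2+\frac{\lambda_2(\sigma_1+\lambda_2)}{(\sigma_q+\lambda_2)^2}\max_j\widehat\Sigma_{jj}\left(1+\frac{\log(p/\epsilon')}{r_e}\right)\frac{s_0}{\kappa^2(s_0,4)}\frac Vn
$$

and

$$
\mathrm{Rem}(t)=\frac1{\Lambda_K}\left\{V\sqrt{\frac tn}+\frac Vn\sum_{k=1}^q\frac{\sigma_k}{\sigma_k+\lambda_2}+\inf_{(\Psi_0,L_0)}R(\Psi_0,L_0)\right\}.
$$

**Theorem 3.** *Suppose that Assumption 1 holds and $\operatorname{Cov}(E)=\tau^2I_m$. For each $t\in[1/2,n]$, with probability at least $1-\epsilon'-4\exp(-t)$,*

$$
\|\widehat\Pi-\Pi\|_F\le500\,\mathrm{Rem}(t).
$$

**Remark 3 (Comparison with Theorem 7 of [3]).** That theorem assumes $\log m\le n$. Since $m\ge2$, we may then take $t=\log m$. The quantity $\mathrm{Rem}(\log m)$ is exactly the remainder $Rem(P_{B^*})$ of [3], and the probability is at least $1-\epsilon'-4/m$.

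Combining the two parts gives the guarantee for Algorithm 1. Part (b) below is the rate in Corollary 8 of [3]. The symbol $\lessapprox$ hides constants and logarithmic factors in $n$ and $p$, as does the proof of that corollary.

**Corollary 4.** *Suppose that the conditions of Theorems 2 and 3 hold, and write $\kappa=\kappa(s_*,4)$.*

*(a) Let $\xi=500\,\mathrm{Rem}(t)$ and $\lambda_3=\max\{\bar\lambda_3,\,G\xi\kappa/\sqrt{s_*}\}$. With probability at least $1-\epsilon-\epsilon'-5\exp(-t)$,*

$$
\|\widetilde\Theta-\Theta^*\|_{1,2}\le40\max\left\{\frac{\bar\lambda_3s_*}{\kappa^2},\ \frac{G\xi\sqrt{s_*}}{\kappa}\right\}.
$$

*(b) Suppose also that $\widehat\Sigma_{jj}=1$ for all $j$, $1/\kappa=O(1)$, $\|xF^*\|_{op}^2=O(m+s_*)$, $\Lambda_1\asymp\Lambda_K\asymp m$, $K=O(n)$ and $\|A^*B^*\|_F^2\le R_*$. For suitable tuning parameters, with probability tending to one,*

$$
\frac{\|\widetilde\Theta-\Theta^*\|_{1,2}}{\sqrt m}\lessapprox\max\left\{\frac{s_*}{\sqrt n},\ \sqrt{\frac{s_*(m+s_*)}m}\ \mathrm{Err}\right\},
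$$

*where*

$$
\mathrm{Err}=\frac K{\sqrt n}+\min\left\{\frac{\sigma_1R_*}m+\frac{Ks_*}n,\ \frac{qK}n,\ \sqrt{\frac{(p+\sigma_1s_*)KR_*}{nm}}+\frac{Ks_*}n\right\}.
$$

## 4. Extension to heteroscedastic noise

Theorems 1 and 2 do not require equal error variances. In Theorem 3, unequal variances add a single term. With $t=\log m$, the next result gives Theorem 11 of [3].

**Theorem 5.** *Suppose that Assumption 1 holds and $\operatorname{Cov}(E)=\operatorname{diag}(\tau_1^2,\dots,\tau_m^2)$. Put $\bar\tau^2=m^{-1}\sum_j\tau_j^2$. For each $t\in[1/2,n]$, with probability at least $1-\epsilon'-4\exp(-t)$,*

$$
\|\widehat\Pi-\Pi\|_F\le500\,\mathrm{Rem}(t)+\frac2{\Lambda_K}\Big[\sum_{j=1}^m(\tau_j^2-\bar\tau^2)^2\Big]^{1/2}.
$$

## 5. Discussion

Both penalized steps of HIVE are group-lasso fits whose residual contains a dense bias. The bias is $xL_0$ in the first step and comes from the error in $\widehat\Pi$ in the last. One inequality that tolerates an arbitrary, data-dependent bias therefore handles both.

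The paper [3] also studies identifiability, the selection of $K$, and a variant that replaces principal components by HeteroPCA. We do not reprove those results. Theorem 2 does apply to the projection computed by HeteroPCA, and (B.7) bounds the error of the matrix supplied to that algorithm.

## Appendix A: A variant of the sharp oracle inequality

The following lemma is deterministic, and $Q$ may be any positive semidefinite matrix. In the applications, $z$ is noise and $b$ is bias.

**Lemma 1.** *Let $\widehat\Psi$ minimize $\|y'-x\Psi\|_F^2+\lambda\|\Psi\|_{1,2}$ for some response $y'$ and some $\lambda\ge0$. Given $\Psi_0$, put $\Delta=\widehat\Psi-\Psi_0$, and suppose that the residual has the form*

$$
y'-x\widehat\Psi=Q(z+b-x\Delta).
$$

*Let $\nu=\max_j\|z^TQx_j\|_2$. Then*

$$
\|b-x\Delta\|_Q^2+\|x\Delta\|_Q^2\le\|b\|_Q^2+\lambda\big(\|\Psi_0\|_{1,2}-\|\widehat\Psi\|_{1,2}\big)+2\nu\|\Delta\|_{1,2}. \tag{A.1}
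$$

*Suppose in addition that $\Psi_0$ has at most $s$ nonzero rows, $\kappa(s,4)>0$, and $\|x\Delta\|_Q^2\ge\rho\|x\Delta\|_F^2$ for some $\rho>0$. Then*

$$
\|b-x\Delta\|_Q^2+\Big(\frac{3\lambda}5-2\nu\Big)\|\Delta\|_{1,2}\le\|b\|_Q^2+\frac{\lambda^2s}{\rho\,\kappa^2(s,4)}. \tag{A.2}
$$

*Proof.* By optimality, $2x^T(y'-x\widehat\Psi)$ is a subgradient of $\lambda\|\cdot\|_{1,2}$ at $\widehat\Psi$. The subgradient inequality, evaluated at $\Psi_0$, reads

$$
2\langle x\Delta-b,Qx\Delta\rangle\le\lambda\big(\|\Psi_0\|_{1,2}-\|\widehat\Psi\|_{1,2}\big)+2\langle x^TQz,\Delta\rangle .
$$

The left side equals $\|b-x\Delta\|_Q^2+\|x\Delta\|_Q^2-\|b\|_Q^2$, and the last term is at most $2\nu\|\Delta\|_{1,2}$. This proves (A.1).

Let $S$ index the nonzero rows of $\Psi_0$. Every matrix $\Delta$ satisfies

$$
\|\Psi_0\|_{1,2}-\|\Psi_0+\Delta\|_{1,2}+\tfrac35\|\Delta\|_{1,2}\ \le\ \tfrac25\big(4\|\Delta_{S\cdot}\|_{1,2}-\|\Delta_{S^c\cdot}\|_{1,2}\big)\ \le\ \frac{2\sqrt s\,\|x\Delta\|_F}{\kappa(s,4)}. \tag{A.3}
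$$

The first step is the triangle inequality. For the second, the middle expression is at most $\frac85\sqrt s\|\Delta_{S\cdot}\|_F$, and (3.3) applies whenever it is positive.

Add $\lambda$ times (A.3) to (A.1). With $a=\lambda\sqrt{s/\rho}/\kappa(s,4)$, the left side of (A.2) is at most

$$
\|b\|_Q^2+2a\|x\Delta\|_Q-\|x\Delta\|_Q^2\le\|b\|_Q^2+a^2. \qquad\square
$$

## Appendix B: Main proofs

### B.1. The residual of the first step

With $\widehat\Psi$ fixed, (2.1) is a ridge regression, so $x\widehat L=P(y-x\widehat\Psi)$. Put $h=x(F^*-\widehat\Psi)$ and $D=x(\widehat F-F^*)$. Then

$$
y-x\widehat F=Q(e+h),\qquad D=Pe-Qh. \tag{B.1}
$$

With $\widehat L$ fixed, $\widehat\Psi$ is a group-lasso solution for the response $y'=y-x\widehat L$. Any decomposition of $F^*$ gives $h=b-x\Delta$, where $b=xL_0$ and $\Delta=\widehat\Psi-\Psi_0$. Hence Lemma 1 applies with $z=e$ and $\lambda=\lambda_1$.

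By Assumption 1, the rows of $\boldsymbol\varepsilon$ satisfy condition (C.1) of Appendix C with $\Gamma=\Gamma_\varepsilon$. Apply Lemma 2 with $N=x_j^TQ$ and $t=\log(p/\epsilon')$, and take a union bound over $j$. By (3.1), with probability at least $1-\epsilon'$,

$$
\max_j\|e^TQx_j\|_2\le\lambda_1/4. \tag{B.2}
$$

Since $\|\Gamma_\varepsilon\|_{op}\le V$, Lemma 2 also shows that each deterministic $N$ satisfies, with probability at least $1-\exp(-t)$,

$$
\|Ne\|_F\le\big(\|N\|_F+\|N\|_{op}\sqrt{2t}\big)\sqrt{V/n}. \tag{B.3}
$$

### B.2. Proof of Theorem 1: in-sample prediction error

On the event (B.2), inequality (A.1) gives, for every decomposition,

$$
\|h\|_Q^2\le\|b\|_Q^2+\big[\lambda_1g(\Delta)-\|x\Delta\|_Q^2\big].
$$

If the bracket is positive, then $\Delta$ is feasible in (3.2), and so

$$
\lambda_1g(\Delta)-\|x\Delta\|_Q^2\le\frac{\lambda_1\|x\Delta\|_Q}{\kappa_1(\Psi_0)}-\|x\Delta\|_Q^2\le\tfrac14\mathrm{Rem}_3(\Psi_0).
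$$

Also $\|b\|_Q^2=\mathrm{Rem}_2(L_0)$, because $x^TQx=\lambda_2\widehat\Sigma(\widehat\Sigma+\lambda_2I_p)^{-1}$. The columns of $h$ lie in the column space of $x$, so (B.1) yields $\|D\|_F^2\le2\|Pe\|_F^2+2\rho_q\|h\|_Q^2$. Finally, (B.3) gives $\|Pe\|_F^2\le\mathrm{Rem}_1$ with probability at least $1-\epsilon$. $\square$

### B.3. Proof of Theorem 2: convergence rate of $\widetilde\Theta$

Since $B^*(I_m-\Pi)=0$ and $F^*(I_m-\Pi)=\Theta^*$, we have $y(I_m-\Pi')=x\Theta^*+z+b$, where

$$
z=n^{-1/2}\mathbf E(I_m-\Pi'),\qquad b=(xF^*+n^{-1/2}\mathbf WB^*)(\Pi-\Pi').
$$

We use two events, neither of which depends on $\Pi'$ or $\lambda_3$.

First, apply Lemma 2 to $\mathbf E$ with $\Gamma=\gamma_e^2I_m$, $N=x_j^T$ and $t=\log(p/\epsilon)$. With probability at least $1-\epsilon$, this gives $n^{-1/2}\max_j\|\mathbf E^Tx_j\|_2\le\bar\lambda_3/4$. On this event, $2\max_j\|z^Tx_j\|_2\le11\lambda_3/20$.

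Second, let $U=\mathbf W\Sigma_W^{-1/2}$. By comparison of volumes, the unit sphere of $\mathbb R^K$ has a $1/2$-net $\mathcal N$ with at most $5^K$ points. Apply Lemma 2 to each $Uv$, $v\in\mathcal N$, with $\Gamma=\gamma_w^2$, $N=I_n$ and $t=n+3K$. With probability at least $1-\exp(-n-K)$,

$$
\|U\|_{op}\le2\max_{v\in\mathcal N}\|Uv\|_2\le2\gamma_w\big(\sqrt n+\sqrt{2n+6K}\big)\le5\gamma_w\big(\sqrt n+\sqrt K\big).
$$

As $\|\Sigma_W^{1/2}B^*\|_{op}=\sqrt{\Lambda_1}$, on this event $\|b\|_F\le G\|\Pi'-\Pi\|_F$.

Now use (A.2) with $Q=I_n$, $\rho=1$, $\Psi_0=\Theta^*$ and $\lambda=\lambda_3$. The coefficient of $\|\widetilde\Theta-\Theta^*\|_{1,2}$ is at least $(\frac35-\frac{11}{20})\lambda_3=\lambda_3/20$, which proves (3.4). $\square$

### B.4. Proofs of Theorems 3 and 5: convergence rate of $\widehat\Pi$

Theorem 3 is a special case of Theorem 5. Fix a deterministic decomposition whose value $R=R(\Psi_0,L_0)$ exceeds the infimum by at most $\frac12V\sqrt{t/n}$. We use the notation of Appendix B.1 and work on the event (B.2).

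*Step 1: the fit.* The eigenvalues of $Q$ on the column space of $x$ give

$$
\|x\Delta\|_Q^2\ge\rho_1\|x\Delta\|_F^2,\qquad \|Qx_j\|_2^2\le\rho_q^2\widehat\Sigma_{jj},\qquad \|b\|_Q^2\le\sigma_1\rho_1\|L_0\|_F^2\le R.
$$

Apply (A.2), insert the value (3.1) of $\lambda_1$, and use $(1+\sqrt{2a})^2\le3(1+a)$. We obtain

$$
\|h\|_Q^2+\frac{\lambda_1}{10}\|\Delta\|_{1,2}\le\|b\|_Q^2+\frac{\lambda_1^2s_0}{\rho_1\kappa^2(s_0,4)}\le48R. \tag{B.4}
$$

If $\lambda_2=0$, then $Qx=0$ and $\lambda_1=0$. The left side of (B.4) then vanishes, so the bound $48R$ still holds.

*Step 2: the residual covariance.* We have $\widehat\Sigma_\varepsilon=(e-D)^T(e-D)$. By (B.1),

$$
\|D\|_F^2\le2\|P^{1/2}e\|_F^2+2\|h\|_Q^2,\qquad e^TD=e^TPe-e^TQb+\sum_{j}(e^TQx_j)\,\Delta_{j\cdot}.
$$

By (B.2), the last sum has Frobenius norm at most $\lambda_1\|\Delta\|_{1,2}/4$. Using $\|N^TN\|_F\le\|N\|_F^2$ and then (B.4),

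$$
\begin{aligned}
\|\widehat\Sigma_\varepsilon-e^Te\|_F&\le\|D\|_F^2+2\|e^TD\|_F\\
&\le4\|P^{1/2}e\|_F^2+2\|b^TQe\|_F+2\|h\|_Q^2+\tfrac12\lambda_1\|\Delta\|_{1,2}\\
&\le4\|P^{1/2}e\|_F^2+2\|b^TQe\|_F+240R.
\end{aligned} \tag{B.5}
$$

Let $\Sigma_\varepsilon=\mathbb E[e^Te]$. Apply (B.3) with $N=P^{1/2}$ and with $N=b^TQ$, noting that $\|Qb\|_F^2\le\|b\|_Q^2\le R$ and $2t\ge1$. Apply also Lemma 3. With probability at least $1-4\exp(-t)$,

$$
\begin{aligned}
4\|P^{1/2}e\|_F^2&\le(8\operatorname{tr}P+16t)V/n,\\
2\|b^TQe\|_F&\le2\sqrt{R}\,\sqrt{8tV/n}\le R+8tV/n,\\
\|e^Te-\Sigma_\varepsilon\|_F&\le6V\sqrt{t/n}.
\end{aligned} \tag{B.6}
$$

Since $t\le n$ and $\operatorname{tr}P=\sum_k\sigma_k/(\sigma_k+\lambda_2)$, inequalities (B.5) and (B.6) give

$$
\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|_F\le30V\sqrt{t/n}+8V\operatorname{tr}P/n+241R\le250\,\Lambda_K\,\mathrm{Rem}(t). \tag{B.7}
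$$

*Step 3: the projection.* Let $C=B^{*T}\Sigma_WB^*$, so that $C\succeq\Lambda_K\Pi$ and $C\Pi=C$. Among orthogonal projections of rank $K$, the matrix $\widehat\Pi$ maximizes the inner product with $\widehat\Sigma_\varepsilon$. Thus $\langle\widehat\Sigma_\varepsilon,\widehat\Pi-\Pi\rangle\ge0$. Both projections have trace $K$, and therefore

$$
\frac{\Lambda_K}2\|\widehat\Pi-\Pi\|_F^2=\Lambda_K\langle\Pi,I_m-\widehat\Pi\rangle\le\langle C,\Pi-\widehat\Pi\rangle\le\langle\widehat\Sigma_\varepsilon-C-\bar\tau^2I_m,\ \widehat\Pi-\Pi\rangle. \tag{B.8}
$$

Since $\Sigma_\varepsilon=C+\operatorname{Cov}(E)$, the Cauchy–Schwarz inequality gives

$$
\|\widehat\Pi-\Pi\|_F\le\frac2{\Lambda_K}\Big(\|\widehat\Sigma_\varepsilon-\Sigma_\varepsilon\|_F+\|\operatorname{Cov}(E)-\bar\tau^2I_m\|_F\Big).
$$

Inserting (B.7) proves the claim. $\square$

### B.5. Proof of Corollary 4

For (a), the choice of $\lambda_3$ ensures that $G^2\xi^2/\lambda_3\le\lambda_3s_*/\kappa^2$. The claim follows from Theorems 2 and 3, since $\exp(-n-K)\le\exp(-t)$.

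For (b), take $t=\log n$ and $\epsilon=\epsilon'=1/n$. The assumptions give $V/\Lambda_K=O(K)$, $G=O(\sqrt{m+s_*})$ and $\bar\lambda_3\lessapprox\sqrt{m/n}$. The decomposition $(\Psi^*,A^*B^*)$ yields $\mathrm{Rem}(t)\lessapprox K/\sqrt n+f(\lambda_2)$, where

$$
f(\lambda)=\frac{\lambda\sigma_1}{\lambda+\sigma_1}\frac{R_*}m+\frac Kn\sum_{k=1}^q\frac{\sigma_k}{\sigma_k+\lambda}+\frac{\lambda(\sigma_1+\lambda)}{(\sigma_q+\lambda)^2}\frac{Ks_*}n .
$$

The limits of $f$ at infinity and at zero are the first two entries of the minimum in $\mathrm{Err}$. Since $\sum_k\sigma_k=p$, we also have

$$
f(\lambda)\le\frac{\lambda R_*}m+\frac{(p+\sigma_1s_*)K}{\lambda n}+\frac{Ks_*}n,
$$

and the infimum of the right side is at most twice the third entry. Choose $\lambda_2>0$ with $f(\lambda_2)\le\inf f+K/\sqrt n$, and apply (a). $\square$

## Appendix C: Technical lemmas for the stochastic terms

**Lemma 2.** *Let $U\in\mathbb R^{n\times d}$ have independent rows, and suppose that, for some positive semidefinite $\Gamma$,*

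$$
\mathbb E\exp\langle u,U_{i\cdot}\rangle\le\exp(u^T\Gamma u/2)\qquad\text{for all } u\in\mathbb R^d\text{ and all } i. \tag{C.1}
$$

*For each deterministic $N\in\mathbb R^{k\times n}$ and each $t>0$, with probability at least $1-\exp(-t)$,*

$$
\|NU\|_F\le\|N\|_F\sqrt{\operatorname{tr}\Gamma}+\|N\|_{op}\sqrt{2t\|\Gamma\|_{op}}.
$$

*Proof.* Let $a_l$ be the eigenvalues of $\Gamma\otimes NN^T$. Their sum is $v=\|N\|_F^2\operatorname{tr}\Gamma$, and their maximum is $a=\|N\|_{op}^2\|\Gamma\|_{op}$. We may assume $a>0$, since otherwise $NU=0$ almost surely.

Let $\Xi\in\mathbb R^{k\times d}$ have independent standard Gaussian entries, independent of $U$. For $0<\theta<1/a$,

$$
\begin{aligned}
\mathbb E\exp\big(\theta\|NU\|_F^2/2\big)&=\mathbb E\exp\big(\sqrt\theta\,\langle N^T\Xi,U\rangle\big)\\
&\le\mathbb E\exp\big(\theta\|N^T\Xi\,\Gamma^{1/2}\|_F^2/2\big)=\prod_l(1-\theta a_l)^{-1/2}.
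\end{aligned} \tag{C.2}
$$

Because $-\log(1-w)\le w/(1-w)$ on $[0,1)$, the product is at most $\exp\{\theta v/[2(1-\theta a)]\}$. By Markov's inequality, with probability at least $1-\exp(-t)$,

$$
\|NU\|_F^2\le\frac v{1-\theta a}+\frac{2t}\theta .
$$

The choice $\theta a=\sqrt{2at}/(\sqrt v+\sqrt{2at})$ makes the right side $(\sqrt v+\sqrt{2at})^2$. $\square$

**Lemma 3.** *Under Assumption 1, for each $0<t\le n$, with probability at least $1-2\exp(-t)$,*

$$
\|e^Te-\Sigma_\varepsilon\|_F\le6V\sqrt{t/n}.
$$

*Proof.* Write $\Gamma=\Gamma_\varepsilon$ and $\eta_{ij}=\boldsymbol\varepsilon_{ij}/\sqrt{\Gamma_{jj}}$. The scalar case of (C.2), with $\theta=1/2$, gives $\mathbb E\exp(\eta_{ij}^2/4)\le\sqrt2$.

Let $\zeta=\eta_{ij}\eta_{ik}/4$. Then $|\zeta|\le(\eta_{ij}^2+\eta_{ik}^2)/8$, so $\mathbb E\exp|\zeta|\le\sqrt2$ by convexity. For $|u|\le1$, the exponential series gives

$$
\mathbb E\exp(u\zeta)\le1+u\,\mathbb E\zeta+u^2(\mathbb E\exp|\zeta|-1)\le\exp(u\,\mathbb E\zeta+u^2/2).
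$$

By independence of the rows, $T_{jk}=\frac14\sum_i(\eta_{ij}\eta_{ik}-\mathbb E\,\eta_{ij}\eta_{ik})$ satisfies $\mathbb E\cosh(uT_{jk})\le\exp(nu^2/2)$.

Put $T=n\|e^Te-\Sigma_\varepsilon\|_F/(4V)$. Then $T^2=\sum_{j,k}w_{jk}T_{jk}^2$, where the weights $w_{jk}=\Gamma_{jj}\Gamma_{kk}/V^2$ sum to one. The function $v\mapsto\cosh(u\sqrt v)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Hence

$$
\mathbb E\exp(uT)\le2\,\mathbb E\cosh(uT)\le2\sum_{j,k}w_{jk}\,\mathbb E\cosh(uT_{jk})\le2\exp(nu^2/2).
$$

With $u=\sqrt{t/n}$, Markov's inequality gives $\mathbb P\{T>\frac32\sqrt{nt}\}\le2\exp(-t)$, which is the claim. $\square$
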